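\documentclass[12pt]{article}
\usepackage{natbib}
\usepackage{amssymb, amsmath, amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]

\def\d{\mathrm{d}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bf A short convergence proof for a multiplicative algorithm for Fredholm equations of the first kind}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chae, Martin and Walker proved that the EM iteration for a Fredholm equation of the first kind drives the Kullback--Leibler divergence down to its infimum, whether or not the equation has a solution. Their proof rests on the alternating minimization theorem of Csisz\'ar and Tusn\'ady. We derive the same result, under the same hypotheses, from one identity between ratios of densities and the non-negativity of the divergence. The identity gives both the monotonicity and the value of the limit. We also show that, for a continuous kernel on an interval, it is enough to assume that one iterate has finite divergence.
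\end{abstract}

\section{Introduction}

Many inverse problems ask for a probability density $p$ on $\Theta \subset \RR$ which satisfies the \emph{Fredholm equation of the first kind}
\begin{equation}
\label{fred}
f(x)=\int_\Theta k(x,\theta)\,p(\theta)\,\d\theta .
\end{equation}
Here $f$ is a known density on $\XX\subset\RR$, and $k$ is a known, jointly measurable kernel such that each $k(\cdot,\theta)$ is a density. A standard method, going back to \citet{Richardson} and \citet{Lucy} and developed by \citet{Vardi}, starts from a density $p_0>0$ and computes
\begin{equation}
\label{iter}
p_{m+1}(\theta)=p_m(\theta)\int_\XX \frac{k(x,\theta)\,f(x)}{f_m(x)}\,\d x,
\qquad
f_m(x)=\int_\Theta k(x,\theta)\,p_m(\theta)\,\d\theta .
\end{equation}
Equation \eqref{fred} may have no solution, so the appropriate target is $\inf_P D(f,f_P)$, where $D(a,b)=\int a\log(a/b)$ is the Kullback--Leibler divergence, $f_P=\int k(\cdot,\theta)\,\d P(\theta)$, and $P$ ranges over the probability measures on $\Theta$. Theorem~3.1 of \citet{CMW} says that $D(f,f_m)$ decreases to this infimum under an integrability condition. It is proved there by recasting \eqref{iter} as an alternating minimization over two convex sets and invoking \citet{CT}.

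Several other routes to results of this type are known. For finite $\Theta$, see \citet{Cover}, \citet{Iusem}, \citet{Byrne} and \citet{Zhao}. Zhao's argument is particularly short. It starts from a minimizer and its optimality conditions, and it takes monotonicity from a separate inequality of Cover. In the present setting, however, a minimizer need not exist, and when it does it may be singular with respect to every iterate. Another approach treats \eqref{iter} as mirror descent and applies the theory of relative smoothness; see \citet{AKL} for spaces of measures and \citet{Chu} for the simplex. Closest to this note is Theorem~2.3 of \citet{Leger}, which obtains convergence, with a rate, by summing the \emph{five-point inequality} of Csisz\'ar and Tusn\'ady. The work then lies in establishing that inequality, which is classically done by combining a three-point and a four-point property.

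Our contribution is a one-step proof of the case of the five-point inequality that is needed for \eqref{iter}: the gap between its two sides is a single explicit divergence. The inequality itself, the summation and the resulting rate belong to the works just cited. Section~2 sets up the notation, and Section~3 gives the complete proof and compares it with the earlier ones. Section~4, on which that proof does not depend, replaces the integrability condition by one that is easier to check. Section~5 concludes.

\section{The algorithm}

For a density $p$ on $\Theta$, put $f_p=\int k(\cdot,\theta)\,p(\theta)\,\d\theta$ and
\[
q_p(x,\theta)=k(x,\theta)\,p(\theta),
\qquad
\pi_p(x,\theta)=\frac{f(x)\,k(x,\theta)\,p(\theta)}{f_p(x)},
\]
with $\pi_p=0$ where $f=0$. The second formula makes sense when $f_p>0$ almost everywhere on $\{f>0\}$. We then call $p$ \emph{admissible}, and $\pi_p$ is a joint density with $x$-marginal $f$. Admissibility is understood whenever $\pi_p$ is written, and also for $p_0$, since otherwise \eqref{iter} is undefined.

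Abbreviate $q_m=q_{p_m}$ and $\pi_m=\pi_{p_m}$; the latter is called $\pi_{m+1}$ in \citet{CMW}. The update \eqref{iter} says that $p_{m+1}$ is the $\theta$-marginal of $\pi_m$:
\begin{equation}
\label{marginal}
p_{m+1}(\theta)=\int_\XX \pi_m(x,\theta)\,\d x .
\end{equation}

Zeros of $f$ and $k$ cause no difficulty. Let $S=\{(x,\theta): f(x)k(x,\theta)>0\}$. Then every $p_m$ is an admissible density and is positive almost everywhere on $S$. Indeed, if this holds for $p_m$, then $\pi_m$ is a density which is positive almost everywhere on $S$, and hence so is its marginal $p_{m+1}$. Almost every $x$ with $f(x)>0$ has $f_0(x)>0$, so its section in $S$ has positive measure, and therefore $f_{m+1}(x)>0$.

We need just one fact about the divergence. If $a$ is a density and $b\geq0$ has integral at most one, then $a\log(a/b)\geq a-b$. So $a\log(a/b)$ has an integrable negative part, and $D(a,b)\in[0,\infty]$. In particular, a sum of such integrands may be integrated term by term, even if some of the integrals are infinite.

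\section{Convergence properties}

The following is Theorem~3.1 of \citet{CMW}. We write $D_m=D(f,f_m)$.

\begin{theorem}
\label{thm:main}
Let $(p_m)$ follow \eqref{iter} from a density $p_0>0$. Suppose that there are densities $p^*_s$, $s\geq1$, with
\[
D(f,f_{p_s^*})\to\inf_P D(f,f_P),
\]
and that for each $s$ there is an $m\geq 0$ with $D(\pi_{p_s^*},q_m)<\infty$. Then $D_m$ decreases to $\inf_P D(f,f_P)$.
\end{theorem}

\begin{proof}
Take any $m\geq 0$ and any admissible density $p$, and define
\[
r(x,\theta)=\pi_m(x,\theta)\,\frac{p(\theta)}{p_{m+1}(\theta)},
\]
with $r=0$ where $p_{m+1}=0$. By \eqref{marginal}, $\iint r\leq\int p=1$. Almost everywhere on $\{\pi_p>0\}\subset S$ we have $\pi_p/\pi_{m+1}=(p/p_{m+1})(f_{m+1}/f_p)$, and so
\[
\frac{f}{f_{m+1}}\cdot\frac{\pi_p}{\pi_{m+1}}\cdot\frac{\pi_p}{r}
=\frac{f}{f_p}\cdot\frac{\pi_p}{\pi_m}.
\]
Take logarithms and integrate against $\pi_p$, whose $x$-marginal is $f$:
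\begin{equation}
\label{key}
D_{m+1}+D(\pi_p,\pi_{m+1})+D(\pi_p,r)=D(f,f_p)+D(\pi_p,\pi_m).
\end{equation}
All five terms are non-negative.

With $p=p_m$, the right side of \eqref{key} is $D_m$, so $D_{m+1}\leq D_m$. For general $p$, drop $D(\pi_p,r)$ and apply the resulting inequality $n$ times in succession, to get
\begin{equation}
\label{rate}
nD_{m+n}\leq\sum_{j=1}^n D_{m+j}+D(\pi_p,\pi_{m+n})\leq nD(f,f_p)+D(\pi_p,\pi_m).
\end{equation}
Now let $p=p^*_s$, with $m$ as in the hypothesis. Since $\pi_m=q_mf/f_m$,
\begin{equation}
\label{split}
D(\pi_p,\pi_m)+D_m=D(\pi_p,q_m),
\end{equation}
so the last term in \eqref{rate} is finite. Dividing by $n$ and letting $n\to\infty$ gives $\lim_n D_n\leq D(f,f_{p_s^*})$. Letting $s\to\infty$ gives $\lim_n D_n\leq\inf_P D(f,f_P)$, and the reverse inequality holds because each $f_n$ is of the form $f_P$.
\end{proof}

To see what has been saved, consider the shortest derivation of the same inequality that we can assemble from the earlier arguments; compare \citet{CT} and \citet{Byrne}. One introduces the $\theta$-marginal $\bar p$ of $\pi_p$ and proves that
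\begin{align*}
D_{m+1}+D(\pi_p,\pi_{m+1})&=D(\pi_p,q_{m+1}) &&\text{(three-point identity)},\\
D(\pi_p,q_{m+1})&=D(\pi_p,q_{\bar p})+D(\bar p,p_{m+1}) &&\text{(chain rule in $\theta$)},\\
D(\pi_p,q_{\bar p})&\leq D(\pi_p,q_p)=D(f,f_p) &&\text{(optimality of the M-step)},\\
D(\bar p,p_{m+1})&\leq D(\pi_p,\pi_m) &&\text{(data processing)}.
\end{align*}
Identity \eqref{key} does the work of these four statements, after which either argument ends with \eqref{rate} and \eqref{split}. The density $\bar p$ is never formed, no minimization problem is solved, and neither data processing nor convexity of $D$ is needed.

The proof also avoids comparison with a minimizer, and this matters for the full statement. Let $\XX=\Theta=\RR$, $k(x,\theta)=\phi(x-\theta)$ and $f=p_0=\phi$, where $\phi$ is the standard normal density. The theorem applies with $p^*_s$ the $N(0,1/s)$ density, since $D(f,f_{p_s^*})\to0$ and both $\pi_{p_s^*}$ and $q_0$ are non-degenerate bivariate normal densities. But the only minimizer is the point mass at zero. Its divergence from every $p_m$ is infinite, so an argument which telescopes those divergences, as in \citet{Zhao}, gives no bound here.

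Two of the terms in \eqref{key} have familiar relatives. The divergence between posteriors is the penalty in the proximal description of EM by \citet{Chretien}. When $p=p_m$, the discarded term $D(\pi_p,r)$ equals $D(p_{m+1},p_m)$, and keeping it gives the inequality $D_{m+1}+D(p_{m+1},p_m)\leq D_m$ of \citet{Cover}.

\section{Checking the integrability condition}

By \eqref{split}, the hypothesis of Theorem~\ref{thm:main} implies that some $D_m$ is finite. It also implies that $D(f,f_P)$ has the same infimum over densities as over all probability measures. A standard mixing and truncation argument shows that these two consequences already suffice, and that for continuous kernels on an interval the first implies the second. For related results with finitely many observations, see \citet{CMW2} and \citet{Pouchol}.

\begin{corollary}
\label{cor}
Let $p_0>0$, and suppose that $D_m<\infty$ for some $m$. Then $D_n$ decreases to $\inf_p D(f,f_p)$, the infimum being over densities. If, in addition, $\Theta$ is an interval and $k(x,\cdot)$ is continuous for almost every $x$, then this limit equals $\inf_P D(f,f_P)$.
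\end{corollary}

\begin{proof}
Monotonicity and \eqref{rate} were obtained without using the sequence $(p_s^*)$. Let $L=\lim_n D_n$, which is at least as large as either infimum. Fix $m$ with $D_m<\infty$, a density $p$ and $\eps>0$. For $c\geq\eps$, set
\[
u_c=\min\{p+\eps p_m,\ c\,p_m\},\qquad v_c=u_c\Big/\int u_c ,
\]
and write $f_{u_c}=\int k(\cdot,\theta)\,u_c(\theta)\,\d\theta$. Since $\eps p_m\leq u_c\leq c\,p_m$, the density $v_c$ is admissible and $\pi_{v_c}\leq(c/\eps)\,\pi_m$. Thus $D(\pi_{v_c},\pi_m)\leq\log(c/\eps)$, and \eqref{rate}, together with $\int u_c\leq1+\eps$, yields
\[
L\leq D(f,f_{v_c})\leq D\Bigl(f,\frac{f_{u_c}}{1+\eps}\Bigr).
\]
Because $p_m>0$ almost everywhere on $S$, we have $f_{u_c}\uparrow f_p+\eps f_m$ almost everywhere on $\{f>0\}$ as $c\to\infty$. The integrands on the right are bounded above by the integrable function $f\log\{(1+\eps)f/(\eps f_m)\}$, so Fatou's lemma gives
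\begin{equation}
\label{mix}
L\leq D\Bigl(f,\frac{f_p+\eps f_m}{1+\eps}\Bigr).
\end{equation}
This is at most $D(f,f_p)+\log(1+\eps)$, and letting $\eps\to0$ proves the first claim.

For the second, let $P$ be a probability measure on the interval $\Theta$, and choose densities $p^{(j)}$ on $\Theta$ converging weakly to $P$. As $k(x,\cdot)$ is non-negative and continuous, $\liminf_j f_{p^{(j)}}\geq f_P$ almost everywhere. Apply \eqref{mix} to $p^{(j)}$. Fatou's lemma, with the same upper bound, shows that \eqref{mix} holds with $f_P$ in place of $f_p$. Hence $L\leq D(f,f_P)+\log(1+\eps)$ for every $\eps>0$.
\end{proof}

As an illustration, take the deconvolution problem in Section~4 of \citet{CMW}, where $k$ is a normal location kernel, $\Theta$ is an interval and $f$ is a Gaussian kernel density estimate. Any $p_0$ gives positive mass to a bounded set, so $-\log f_0(x)\leq C(1+x^2)$ for some $C$. Since $f$ is bounded and has a finite second moment, $D_0<\infty$. Corollary~\ref{cor} therefore gives $D_m\downarrow\inf_P D(f,f_P)$ from every positive starting density.

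\section{Conclusion}

The convergence theorem for \eqref{iter} follows from two substitutions in the identity \eqref{key}. Taking $p$ to be the current iterate gives monotonicity, and taking $p$ to be nearly optimal identifies the limit. Nothing in Sections~2 and~3 depends on the real line, so the proof applies unchanged to densities on arbitrary $\sigma$-finite measure spaces. Like the original theorem, it concerns the values $D(f,f_m)$; convergence of the densities $p_m$ themselves requires further assumptions.

\begin{thebibliography}{99}

\bibitem[Aubin-Frankowski et~al., 2022]{AKL}
Aubin-Frankowski, P.-C., Korba, A., and L\'eger, F. (2022).
Mirror descent with relative smoothness in measure spaces, with application to Sinkhorn and EM.
\emph{Advances in Neural Information Processing Systems}, 35:17263--17275.

\bibitem[Byrne, 1993]{Byrne}
Byrne, C.~L. (1993).
Iterative image reconstruction algorithms based on cross-entropy minimization.
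\emph{IEEE Transactions on Image Processing}, 2:96--103.

\bibitem[Chae et~al., 2017a]{CMW}
Chae, M., Martin, R., and Walker, S.~G. (2017a).
Applications of an algorithm for solving Fredholm equations of the first kind.
arXiv:1709.02695.

\bibitem[Chae et~al., 2017b]{CMW2}
Chae, M., Martin, R., and Walker, S.~G. (2017b).
Fast nonparametric near-maximum likelihood estimation of a mixing density.
arXiv:1712.03852.

\bibitem[Chr\'etien and Hero, 2000]{Chretien}
Chr\'etien, S. and Hero, A.~O. (2000).
Kullback proximal algorithms for maximum-likelihood estimation.
\emph{IEEE Transactions on Information Theory}, 46:1800--1810.

\bibitem[Chu and Li, 2026]{Chu}
Chu, C.-N. and Li, Y.-H. (2026).
Multiplicative gradient method for log-homogeneous optimization: a unified mirror-descent framework.
arXiv:2610.16335.

\bibitem[Cover, 1984]{Cover}
Cover, T.~M. (1984).
An algorithm for maximizing expected log investment return.
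\emph{IEEE Transactions on Information Theory}, 30:369--373.

\bibitem[Csisz\'ar and Tusn\'ady, 1984]{CT}
Csisz\'ar, I. and Tusn\'ady, G. (1984).
Information geometry and alternating minimization procedures.
\emph{Statistics \& Decisions}, Supplement 1:205--237.

\bibitem[Iusem, 1992]{Iusem}
Iusem, A.~N. (1992).
A short convergence proof of the EM algorithm for a specific Poisson model.
\emph{Brazilian Journal of Probability and Statistics}, 6:57--67.

\bibitem[L\'eger and Aubin-Frankowski, 2023]{Leger}
L\'eger, F. and Aubin-Frankowski, P.-C. (2023).
Gradient descent with a general cost.
arXiv:2305.04917.

\bibitem[Lucy, 1974]{Lucy}
Lucy, L.~B. (1974).
An iterative technique for the rectification of observed distributions.
\emph{Astronomical Journal}, 79:745--754.

\bibitem[Pouchol and Verdier, 2019]{Pouchol}
Pouchol, C. and Verdier, O. (2019).
The ML-EM algorithm in continuum: sparse measure solutions.
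arXiv:1909.01966.

\bibitem[Richardson, 1972]{Richardson}
Richardson, W.~H. (1972).
Bayesian-based iterative method of image restoration.
\emph{Journal of the Optical Society of America}, 62:55--59.

\bibitem[Vardi and Lee, 1993]{Vardi}
Vardi, Y. and Lee, D. (1993).
From image deblurring to optimal investments: maximum likelihood solutions for positive linear inverse problems.
\emph{Journal of the Royal Statistical Society, Series B}, 55:569--598.

\bibitem[Zhao, 2021]{Zhao}
Zhao, R. (2021).
Convergence rate analysis of the multiplicative gradient method for PET-type problems.
arXiv:2109.05601.

\end{thebibliography}

\end{document}
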